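\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bom}{{\boldsymbol{\omega}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\HEI}{\mathrm{HEI}}
\newcommand{\norm}[1]{\|#1\|}

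\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of convergence for\\ hierarchical expected improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical expected improvement (HEI) method of \citet{cmw} minimizes a black-box function using a Gaussian process with unknown trend, variance and length-scales. Their main theorem bounds the optimality gap after $n$ evaluations by $\cO(n^{-\min(\nu,1)/d})$, with a logarithmic factor when $\nu\le1$, where $\nu$ is the smoothness of the kernel and $d$ the dimension. We give a short, self-contained proof of this theorem under its original hypotheses. The proof examines a single step, at which the new point falls close to an earlier one. It needs neither the closed form of the acquisition function nor any count of exceptional steps. One further lemma, used within a scheme of \citet{vp}, gives the second theorem of Chen et al., the minimax rate $\cO(n^{-\nu/d})$, without its stability condition.
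\end{abstract}

\noindent{\it Keywords:} Bayesian Optimization, Convergence Rate, Expected Improvement, Pigeonhole Principle, Universal Kriging.

\section{Introduction}

Bayesian optimization is a standard tool for problems in which each evaluation of the objective is a costly simulation or experiment. Given noiseless evaluations of a function $f$ on a compact set $\Omega\subset\RR^d$, it looks for a point
\[
\bx^*\in\mathop{\mathrm{argmin}}_{\bx\in\Omega}f(\bx).
\]
A Gaussian process (GP) is fitted to the data, and the next point is chosen by maximizing an \textit{acquisition function}. The best known choice is the expected improvement (EI), popularized by \citet{jones}.

When the GP variance is estimated by maximum likelihood, EI can miss the minimum altogether \citep[Theorem~3]{bull}. \citet{cmw} remedy this with the hierarchical EI (HEI), which extends the Student EI of \citet{benassi} and places priors on the variance and on the coefficients of a trend. Their main result (their Theorem~1) states that HEI converges at a polynomial rate if the scale of the variance prior grows linearly with the sample size. Its proof adapts that of \citet{bull}. It estimates the closed form of the acquisition function, counts two kinds of exceptional steps, and imports several lemmas.

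We give a simpler proof, which rests on two observations. First, the predictive distribution at $\bx^*$ puts a fixed amount of mass at or below $f(\bx^*)$, so the maximum of HEI is at least a fixed fraction of the optimality gap. Second, HEI is small near every point already sampled. Among $n$ points of $\Omega$, two lie within $\cO(n^{-1/d})$ of each other. When the later one was chosen, the maximum of HEI was therefore small, and so was the gap.

The closest earlier argument is that of \citet{vb}. For a fixed prior, they use a cluster point of the design to show that the maximum of EI tends to zero along a subsequence, without a rate. Our pigeonhole step is a quantitative form of their idea. The first observation is the ``optimism'' argument from the analysis of Thompson sampling \citep{ag,wang}; here it replaces the computation behind Lemma~8 of \citet{bull}. More recently, \citet{vp} proved the minimax rate for EI with a known mean and a fixed Mat\'ern covariance. We follow their scheme to prove the second theorem of \citet{cmw} without its stability condition. The proof of the main theorem does not depend on that part.

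Section~\ref{sec:back} recalls HEI and the existing proofs, Section~\ref{sec:conv} states the two theorems, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Background and Motivation}\label{sec:back}

We keep the notation of \citet{cmw}, except that $|\cdot|$ is the Euclidean norm and $n_0$ is the size of the initial design.

\subsection{Gaussian Process Modeling}

Universal kriging \citep{santner} models $f(\bx)$ as a trend $\bp(\bx)^\top\bbeta$, with basis $\bp=(p_1,\dots,p_q)^\top$, plus a centered GP with covariance $\sigma^2K_\bth$. Here
\[
K_\bth(\bx,\bz)=C\big((\bx-\bz)/\bth\big),
\]
where $C$ is a correlation function on $\RR^d$ (so $C$ is even and $C(\mathbf 0)=1$), and division by the length-scales $\bth\in(0,\infty)^d$ is componentwise. Given $y_i=f(\bx_i)$ for $i\le n$, let $\by_n=(y_i)_i$, $\bK_n=(K_\bth(\bx_i,\bx_j))_{i,j}$ and $\bk_n=(K_\bth(\bx,\bx_i))_i$, and let $\bP_n$ have rows $\bp(\bx_i)^\top$. Put
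\[
\bG_n=\bP_n^\top\bK_n^{-1}\bP_n,\qquad
\hat\bbeta_n=\bG_n^{-1}\bP_n^\top\bK_n^{-1}\by_n,\qquad
\bh_n=\bp(\bx)-\bP_n^\top\bK_n^{-1}\bk_n .
\]
The predictor, its normalized variance, and the maximum likelihood estimate of $\sigma^2$ are given by
\begin{align*}
\hat f_n(\bx)&=\bk_n^\top\bK_n^{-1}\by_n+\bh_n^\top\hat\bbeta_n,\\
s_n^2(\bx)&=1-\bk_n^\top\bK_n^{-1}\bk_n+\bh_n^\top\bG_n^{-1}\bh_n,\\
n\hat\sigma_n^2&=\by_n^\top\bK_n^{-1}\by_n-\hat\bbeta_n^\top\bG_n\hat\bbeta_n .
\end{align*}

\subsection{Hierarchical Expected Improvement}

HEI gives $\bbeta$ a flat prior and $\sigma^2$ an inverse-Gamma prior with shape $a>0$ and scale $b>0$. Set
\[
\nu_n=2a+n-q,\qquad
\tilde\sigma_n^2=\frac{2b+n\hat\sigma_n^2}{\nu_n},\qquad
y_n^*=\min_{i\le n}y_i,
\]
and let $T_n$ be a Student variable with $\nu_n$ degrees of freedom. The predictive law at $\bx$ is that of $\hat f_n(\bx)-\tilde\sigma_ns_n(\bx)T_n$, and the acquisition function is defined as
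\begin{equation}\label{eq:hei}
\HEI_n(\bx)=\EE\big(y_n^*-\hat f_n(\bx)+\tilde\sigma_ns_n(\bx)T_n\big)_+ .
\end{equation}
At each step $n\ge n_0$, the method computes a maximum a posteriori estimate $\tilde\bth_n$, uses it for $\bth$ in all of the formulas above, and takes for $\bx_{n+1}$ any maximizer of $\HEI_n$ on $\Omega$.

These definitions presuppose that the $n_0>q$ initial points are distinct and that $\bP_{n_0}$ has rank $q$, so that the inverses exist. We ask nothing else of the initial design.\footnote{The inverses then exist at every step. Under Assumption~\ref{ass:K} below, $\widehat C$ is nonnegative and is positive near the origin, so $K_\bth$ is strictly positive definite. Hence $s_n$ and $\HEI_n$ vanish at the sampled points and are positive elsewhere, and on an infinite domain no point is chosen twice.} Performance is measured by the \textit{optimality gap}
\[
r_n=y_n^*-\min_{\bx\in\Omega}f(\bx),
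\]
which is non-increasing in $n$.

\subsection{Existing proofs and their ingredients}

The proof in \citet{cmw}, like that in \citet{bull}, has three stages after the basic kriging estimates. It first evaluates \eqref{eq:hei} in closed form, and uses the derivative and a reflection identity of the resulting function to obtain one upper bound and two lower bounds, which are then merged. Next it shows that $s_n(\bx_{n+1})$ is large at no more than $k$ steps, by the covering argument of \citet[Lemma~7]{bull}. Finally it shows by telescoping that the realized improvement is large at no more than $k$ steps, and selects a step between $k$ and $3k$ outside both exceptional sets. The proof of \citet{vp} for fixed priors reaches a better rate with more tools: a closed-form comparison, a recursion for the gap, Gram determinants, Kolmogorov widths and scattered-data estimates.

In the proof below, the first stage reduces to the probability of one event, and the other two reduce to one pair of nearby points. The proof also supplies a missing detail. Bull's Lemma~7 concerns a constant trend, while $s_n$ can be larger for a general trend. Lemma~\ref{lem:krig}(ii) shows that the trend costs only a constant factor.

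\section{Convergence Analysis}\label{sec:conv}

Let $\Omega$ be compact and infinite. \citet{cmw} also assume convexity, which we do not need. Write $\cH_\bth(\Omega)$ for the reproducing kernel Hilbert space of $K_\bth$ on $\Omega$. Their two regularity assumptions concern the kernel and the estimated length-scales.

\begin{assumption}\label{ass:K}
The function $C$ is continuous and integrable. For some $\nu>0$ and $\alpha\ge0$, its Taylor polynomial $Q$ of order $\lfloor2\nu\rfloor$ at the origin satisfies
\[
|C(\bu)-Q(\bu)|=\cO\big(|\bu|^{2\nu}(-\log|\bu|)^{2\alpha}\big)\qquad\text{as }\bu\to\mathbf 0 .
\]
The transform $\widehat C(\bxi)=\int e^{-2\pi\mathrm i\,\bxi^\top\bu}C(\bu)\,d\bu$ is a non-increasing function of $|\bxi|$. At infinity, it is either $\Theta(|\bxi|^{-2\nu-d})$ or decays faster than every power of $|\bxi|$.
\end{assumption}

\begin{assumption}\label{ass:theta}
There are $\bth^L,\bth^U\in(0,\infty)^d$ with $\bth^L\le\tilde\bth_n\le\bth^U$ componentwise for all $n\ge n_0$.
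\end{assumption}

\noindent Chen et al.\ enforce these bounds through the prior on $\bth$. Their main theorem is the following.

\begin{theorem}[\citealp{cmw}, Theorem 1]\label{thm:main}
Let Assumptions~\ref{ass:K} and~\ref{ass:theta} hold, let $a$ be constant and $b=\Theta(n)$, and let $p_1,\dots,p_q\in\cH_{\bth^U}(\Omega)$. For every $f\in\cH_{\bth^U}(\Omega)$ and every initial design, the points chosen by HEI satisfy
\[
r_n=\begin{cases}\cO\big(n^{-\nu/d}(\log n)^\alpha\big),&\nu\le1,\\ \cO\big(n^{-1/d}\big),&\nu>1.\end{cases}
\]
\end{theorem}

\noindent Appendix~\ref{app:main} contains the proof. At any step, the gap is at most a constant times the realized improvement plus a constant times $s_n(\bx_{n+1})$. A nearby earlier point controls \textit{both} terms at once. Its value is no better than the current best, so little improvement is possible, and it predicts the new value well, so $s_n(\bx_{n+1})$ is small.

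The second theorem of \citet{cmw} gives a faster rate under the stability condition that $s_n(\bx_{n+1})\ge\gamma\sup_{\bx\in\Omega}s_n(\bx)$ for all $n$ and some $\gamma>0$, for which they offer numerical evidence. This condition can be dropped.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, $r_n=\cO(n^{-\nu/d})$.
\end{theorem}

\noindent The proof, in Appendix~\ref{app:sharp}, reuses the two lemmas of Appendix~\ref{app:main} and replaces the close pair by a determinant. The passage from determinants to the gap is due to \citet{vp}. What we add is the unknown trend, the Student predictive law and the estimated parameters. When $\widehat C(\bxi)=\Theta(|\bxi|^{-2\nu-d})$ and $\Omega$ has nonempty interior, $n^{-\nu/d}$ is the minimax rate over balls of $\cH_{\bth^U}(\Omega)$ \citep[Theorem~1]{bull}.

\section{Conclusion}\label{sec:conc}

The convergence theorem for HEI follows from elementary kriging bounds, one tail probability and the pigeonhole principle. The Student law enters only through a uniform lower bound on a tail and a uniform upper bound on the first absolute moment. For a given initial design and given hyperparameters, the constants in both theorems depend on $f$ only through an upper bound on its norm. They deteriorate quickly when that norm is large compared with $\tilde\sigma_n$, and we have not tried to optimize them.

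\appendix
\section{Proofs}\label{app}

The hypotheses of Theorem~\ref{thm:main} are in force throughout, and $\cH=\cH_{\bth^U}(\Omega)$. Functions in $\cH$ are continuous, so $f$ has a minimizer $\bx^*$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For a finite real combination $\lambda=\sum_jc_j\delta_{\bz_j}$ of point evaluations in $\Omega$, write $\lambda(g)=\sum_jc_jg(\bz_j)$ and
\begin{equation}\label{eq:fourier}
\norm{\lambda}_\bth^2:=\sum_{j,k}c_jc_kK_\bth(\bz_j,\bz_k)
=\theta_1\cdots\theta_d\int|\lambda(e_\bxi)|^2\,\widehat C(\theta_1\xi_1,\dots,\theta_d\xi_d)\,d\bxi ,
\end{equation}
where $e_\bxi(\bx)=e^{2\pi\mathrm i\,\bxi^\top\bx}$ and the second equality is Fourier inversion. Abbreviate $\norm{\lambda}_n=\norm{\lambda}_{\tilde\bth_n}$. The integral in \eqref{eq:fourier} is non-increasing in each $\theta_i$, an observation that goes back to \citet[Lemma~4]{bull}. With $\kappa^2=\prod_i\theta_i^U/\theta_i^L$, it follows that
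\begin{equation}\label{eq:scale}
\norm{\lambda}_{\bth^U}\le\kappa\norm{\lambda}_n
\qquad\text{and}\qquad
\norm{\lambda}_n\le\kappa\norm{\lambda}_{\bth^L}.
\end{equation}
Since $\lambda(g)=\langle g,\sum_jc_jK_{\bth^U}(\cdot,\bz_j)\rangle_\cH$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\lambda(g)|\le\kappa\norm{g}_\cH\norm{\lambda}_n\qquad\text{for all }g\in\cH .
\end{equation}
Put $S=\kappa\norm{f}_\cH$. The first of our two lemmas consists of three applications of \eqref{eq:cs}. Its part~(i) is standard.

\begin{lemma}\label{lem:krig}
There is a constant $B$ such that, for all $n\ge n_0$ and $\bx\in\Omega$:
\begin{enumerate}
\item[(i)] $|f(\bx)-\hat f_n(\bx)|\le Ss_n(\bx)$ and $0\le n\hat\sigma_n^2\le S^2$;
\item[(ii)] $s_n(\bx)\le B\norm{\lambda_\bw}_n$ for every $\bw\in\RR^n$, where $\lambda_\bw=\delta_\bx-\sum_{i\le n}w_i\delta_{\bx_i}$.
\end{enumerate}
\end{lemma}

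\begin{proof}
We recall why kriging is the best linear unbiased predictor. Call $\bw$ \textit{unbiased} if $\lambda_\bw(p_l)=0$ for all $l$, that is, if $\bP_n^\top\bw=\bp(\bx)$. The vector $\bw^*=\bK_n^{-1}(\bk_n+\bP_n\bG_n^{-1}\bh_n)$ is unbiased, and substitution gives $\by_n^\top\bw^*=\hat f_n(\bx)$ and $\norm{\lambda_{\bw^*}}_n=s_n(\bx)$. It minimizes the convex function $\norm{\lambda_\bw}_n^2=1-2\bw^\top\bk_n+\bw^\top\bK_n\bw$ over unbiased $\bw$, because the gradient at $\bw^*$ lies in the range of $\bP_n$.

(i) The first bound is \eqref{eq:cs} for $\lambda_{\bw^*}$ and $f$. For the second, let $\lambda$ have coefficients $\bK_n^{-1}\by_n$ at $\bx_1,\dots,\bx_n$. Then $\lambda(f)=\norm{\lambda}_n^2=\by_n^\top\bK_n^{-1}\by_n$, so this number is at most $S^2$ by \eqref{eq:cs}. The residual sum of squares $n\hat\sigma_n^2$ lies between $0$ and this number.

(ii) As $\bP_{n_0}$ has rank $q$, we can fix combinations $\mu_1,\dots,\mu_q$ of $\delta_{\bx_1},\dots,\delta_{\bx_{n_0}}$ such that $\mu_l(p_k)$ is $1$ for $k=l$ and $0$ otherwise. Then $\lambda_\bw-\sum_l\lambda_\bw(p_l)\mu_l$ equals $\lambda_{\bw'}$ for an unbiased $\bw'$. By \eqref{eq:scale} and \eqref{eq:cs},
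\[
s_n(\bx)\le\norm{\lambda_{\bw'}}_n\le\Big(1+\kappa^2\sum_{l=1}^q\norm{p_l}_\cH\norm{\mu_l}_{\bth^L}\Big)\norm{\lambda_\bw}_n .\qedhere
\]
\end{proof}

The second lemma bounds the gap by what happens at the next point.

\begin{lemma}\label{lem:step}
There are constants $\eta\in(0,1)$ and $M$ such that, for all $n\ge n_0$,
\[
\eta\,r_n\le\HEI_n(\bx_{n+1})\le(y_n^*-y_{n+1})_++Ms_n(\bx_{n+1}).
\]
\end{lemma}

\begin{proof}
Both $b$ and $\nu_n$ are positive and of order $n$, so Lemma~\ref{lem:krig}(i) gives constants with $0<\sigma_-\le\tilde\sigma_n\le\sigma_+$. Take
\[
\eta=\inf_{n\ge n_0}\PP(T_n\ge S/\sigma_-),\qquad M=S+\sigma_+\sup_{n\ge n_0}\EE|T_n| .
\]
The probabilities lie in $(0,1/2]$ and converge to a normal tail probability, so $0<\eta\le1/2$. Also $M<\infty$, because $\nu_n>1$ and $\EE T_n^2\to1$.

On the event $T_n\ge S/\sigma_-$, Lemma~\ref{lem:krig}(i) gives
\[
y_n^*-\hat f_n(\bx^*)+\tilde\sigma_ns_n(\bx^*)T_n\ge y_n^*-f(\bx^*)=r_n .
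\]
Hence $\eta r_n\le\HEI_n(\bx^*)\le\HEI_n(\bx_{n+1})$. By the same lemma, the integrand in \eqref{eq:hei} is at most $(y_n^*-f(\bx))_++(S+\sigma_+|T_n|)s_n(\bx)$. Taking expectations at $\bx=\bx_{n+1}$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n>n_0$ and $N=\lfloor(n-n_0)^{1/d}\rfloor$. Cut a fixed cube containing $\Omega$ into $N^d$ equal subcubes. Two of the points $\bx_{n_0},\dots,\bx_n$ share a subcube, so there are indices $n_0\le i\le j<n$ with
\[
|\bx_{j+1}-\bx_i|=\cO(n^{-1/d}).
\]
Let $\lambda=\delta_{\bx_{j+1}}-\delta_{\bx_i}$. Since $y_j^*\le y_i$, inequality \eqref{eq:cs} gives $(y_j^*-y_{j+1})_+\le|\lambda(f)|\le S\norm{\lambda}_j$. Lemma~\ref{lem:krig}(ii) gives $s_j(\bx_{j+1})\le B\norm{\lambda}_j$. By Lemma~\ref{lem:step} at step $j$,
\[
r_n\le r_j\le\frac{S+MB}{\eta}\norm{\lambda}_j=\frac{S+MB}{\eta}\sqrt{2-2C(\bu)},
\]
where $\bu=(\bx_{j+1}-\bx_i)/\tilde\bth_j$ has length $\cO(n^{-1/d})$ because $\tilde\bth_j\ge\bth^L$. Finally, $C$ is even, so averaging the expansion in Assumption~\ref{ass:K} over $\pm\bu$ removes the linear term of $Q$ and leaves
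\[
1-C(\bu)=\cO\big(|\bu|^2+|\bu|^{2\nu}(-\log|\bu|)^{2\alpha}\big).
\]
The bound on the right increases with $|\bu|$ near $0$. Therefore $r_n=\cO\big(n^{-1/d}+n^{-\nu/d}(\log n)^\alpha\big)$. The second term dominates when $\nu\le1$, and the first when $\nu>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We need one more lemma. Bounds of this kind are known through entropy numbers \citep{swh} and Kolmogorov widths \citep{vp}. To stay self-contained we prove it from the spectral decay, in the manner of information-gain estimates \citep{srinivas}.

\begin{lemma}\label{lem:det}
There is a constant $A$ such that, for all $m\ge1$ and $\bz_1,\dots,\bz_m\in\Omega$, the matrix $\bK=(K_{\bth^L}(\bz_j,\bz_k))_{j,k}$ satisfies $\det\bK\le(Am^{-\nu/d})^{2m}$.
\end{lemma}

\begin{proof}
After translating $\Omega$ and scaling it together with $\bth^L$, we may assume $\Omega\subset(0,1)^d$. Fix a smooth function $\chi$, compactly supported in $(0,1)^d$ and equal to $1$ on $\Omega$. Its transform $\widehat\chi$ decays faster than every power. Below, $A_1,A_2,A_3$ are independent of $m$ and of the points.

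Let $\lambda=\sum_jc_j\delta_{\bz_j}$. Expanding $\chi e_\bxi$ in a Fourier series on the unit cube gives $\lambda(e_\bxi)=\sum_{\bom\in\ZZ^d}\widehat\chi(\bom-\bxi)\lambda(e_\bom)$. The sum $\sum_\bom|\widehat\chi(\bom-\bxi)|$ is bounded in $\bxi$, so by Cauchy--Schwarz,
\[
|\lambda(e_\bxi)|^2\le A_1\sum_{\bom}|\widehat\chi(\bom-\bxi)|\,|\lambda(e_\bom)|^2 .
\]
Let $\tau=2\nu+d$ and $\rho(\bxi)=(1+|\bxi|)^{-\tau}$. In both cases of Assumption~\ref{ass:K}, the weight in \eqref{eq:fourier} at $\bth=\bth^L$ is at most a constant times $\rho(\bxi)$. Moreover, $\rho(\bxi)\le\rho(\bom)(1+|\bom-\bxi|)^\tau$. Integrating in $\bxi$ yields
\[
\norm{\lambda}_{\bth^L}^2\le A_2\sum_{\bom}\rho(\bom)|\lambda(e_\bom)|^2 .
\]
Equivalently, $\bK\preceq A_2\bR$, where $\bR=\sum_\bom\rho(\bom)\bv_\bom\bv_\bom^*$ and $\bv_\bom=(e_\bom(\bz_j))_{j\le m}$. The matrix $\bR$ is real, by the symmetry $\bom\mapsto-\bom$, and $|\bv_\bom|^2=m$.

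For a Hermitian matrix $\bH\succeq\bI$,
\[
\det(\bH+\bv\bv^*)=(1+\bv^*\bH^{-1}\bv)\det\bH\le(1+|\bv|^2)\det\bH .
\]
Take $t=m^{2\nu/d}$, so that $tm=m^{\tau/d}$, and add the rank-one terms of $t\bR$ to $\bI$ one at a time. In the limit,
\[
\log\det(\bI+t\bR)\le\sum_\bom\log\big(1+m^{\tau/d}\rho(\bom)\big)
\le\int_{\RR^d}\log\bigg(1+\Big(\frac{\sqrt d\,m^{1/d}}{|\bxi|}\Big)^{\tau}\bigg)d\bxi=A_3m .
\]
The second inequality holds because $|\bxi|\le\sqrt d\,(1+|\bom|)$ on $\bom+[0,1)^d$. The integral is finite because $\tau>d$, and is proportional to $m$ by scaling. Thus
\[
\det\bK\le(A_2/t)^m\det(\bI+t\bR)\le\big(A_2e^{A_3}m^{-2\nu/d}\big)^m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $n\ge n_0+2$, $m=\lfloor(n-n_0)/2\rfloor$ and $\epsilon=\kappa BAm^{-\nu/d}$. Call a step $j\ge n_0$ \textit{good} if $s_j(\bx_{j+1})\le\epsilon$.

Any $m$ steps $j_1<\dots<j_m$ include a good one. To see this, put $\bz_l=\bx_{j_l+1}$, and let $D_l$ be the distance in $\norm{\cdot}_{\bth^L}$ from $\delta_{\bz_l}$ to the span of $\delta_{\bz_1},\dots,\delta_{\bz_{l-1}}$. By Gram--Schmidt, $\prod_lD_l^2$ is the determinant in Lemma~\ref{lem:det}, so $D_l\le Am^{-\nu/d}$ for some $l$. The points $\bz_1,\dots,\bz_{l-1}$ are among $\bx_1,\dots,\bx_{j_l}$. Hence Lemma~\ref{lem:krig}(ii) and \eqref{eq:scale} give $s_{j_l}(\bz_l)\le\kappa BD_l\le\epsilon$.

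It follows that at least $m$ of the steps $n_0,\dots,n-1$ are good. Since $(y_j^*-y_{j+1})_+=r_j-r_{j+1}$, Lemma~\ref{lem:step} gives $r_{j+1}\le(1-\eta)r_j+M\epsilon$ at each good step. So the quantity $(r_j-M\epsilon/\eta)_+$, which never increases, is multiplied by at most $1-\eta$ at each good step. We conclude that
\[
r_n\le M\epsilon/\eta+(1-\eta)^mr_{n_0}=\cO(n^{-\nu/d}).\qedhere
\]
\end{proof}

\end{document}
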